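# A barrier for deterministic self-adaptive stepsizes in projection algorithms for split equality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider projected gradient and extragradient iterations without inertia for the split equality problem. The stepsizes may be chosen by any deterministic rule that sees the constraint sets only through the iterates and the trial predictions. Prediction stepsizes are bounded, while correction stepsizes are arbitrary nonnegative numbers. For every such rule we construct a consistent problem in Hilbert space whose $k$th residual is at least a constant times $(k+1)^{-29/30}$ for all $k$. Thus no such rule attains the rate $1/k$ of FISTA. The result covers update form (II) of both algorithms of Dong and Jiang. In contrast, when both operators are the identity, their semi-alternating form (I) attains the rate $1/k$ with new explicit parameters. As an application, gradient descent with nonnegative stepsizes computed deterministically from the function values and gradients at its iterates cannot beat the rate $k^{-29/15}$ on smooth convex functions.

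**MSC:** 90C25; 90C60; 47J25

**Keywords:** split equality problem; projection algorithm; self-adaptive stepsize; lower bound; acceleration

## 1 Introduction

Consider real Hilbert spaces $H_1,H_2,H_3$, nonempty closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$, and bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$. Moudafi's split equality problem (SEP) [1] is:

$$\text{Find } x\in C,\ y\in Q \text{ such that } Ax=By. \tag{1}$$

Its solution set $\Gamma$ is always assumed nonempty. We write $z=(x,y)$, $S=C\times Q$ and $K=[A,-B]$, and call $\|Kz\|$ the residual of $z$.

The basic method is the simultaneous iteration of Byrne and Moudafi [2],

$$z^{k+1}=P_S(z^k-t_kK^*Kz^k). \tag{2}$$

Much of the later work concerns its stepsize. In [3], as in [4] for split feasibility, $t_k$ is computed from the current residual. In [5] an extragradient step is combined with an Armijo search. Dong and Jiang [6] enlarged the second stepsize of that method as follows.

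**Algorithm 1.1** ([6]). For $\beta\ge0$ define the prediction $w^k(\beta)=(u,v)$ by

$$u=P_C\big(x^k-\beta A^*(Ax^k-By^k)\big),\qquad v=P_Q\big(y^k+\beta B^*(A\bar x-By^k)\big), \tag{3}$$

where $\bar x=x^k$ in the *simultaneous* version and $\bar x=u$ in the *semi-alternating* version. Choose $\beta_k\in(0,\sigma]$ by an Armijo search and put $w^k=(u^k,v^k)=w^k(\beta_k)$. Let $\hat z^k$ be the pair of points projected in (3), and set

$$d^k=\hat z^k-w^k+\beta_kK^*Kw^k,\qquad \rho_k=\frac{\langle z^k-w^k,d^k\rangle+\beta_k\|Kw^k\|^2}{\|d^k\|^2}.$$

With $\gamma\in(0,2)$, update by one of the forms

$$\text{(I)}\quad z^{k+1}=z^k-\gamma\rho_kd^k,\qquad\qquad \text{(II)}\quad z^{k+1}=P_S(z^k-\gamma\beta_k\rho_kK^*Kw^k).$$

In most of the experiments of [6], form (II) needs fewer iterations than the inertial method FISTA [7]. Only weak convergence is proved there, and the paper ends by proposing to add inertia. FISTA guarantees

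$$\|Kz^k\|\le \frac{2\|K\|\operatorname{dist}(z^0,\Gamma)}{k+1}, \tag{4}$$

and this order is optimal already for linear equations [8]. The experiments therefore raise a question: **can a sufficiently good stepsize rule replace inertia and achieve the order (4)?**

There is some evidence that it could. If $S$ is affine, Chebyshev stepsizes in (2) give residual $O(1/n)$ at a prescribed iteration $n$ [8, 9]. For general $S$, the silver stepsizes [10] give $O(n^{-0.63})$ [11], which beats the order $n^{-1/2}$ of constant stepsizes. For gradient descent on smooth convex functions, adaptive and randomized stepsizes improve even on the silver rate [12, 13].

On the negative side, Ma and Chen [14] showed that *predetermined* stepsizes cannot give gradient descent the optimal rate. Their bound was sharpened in [15, 16]. There the hard function is built from the whole schedule, so the arguments do not apply to a rule that reacts to the problem. They also concern general smooth objectives, whereas the objective in (2) is quadratic. Lower bounds are known for particular adaptive rules, such as Polyak's [17]. For all adaptive rules together, we know of no earlier bound stronger than the one for general first-order methods.

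This paper answers the question negatively for deterministic rules whose trial steps are bounded. Theorem 3.1 shows that every such rule for (2) or for form (II) has residual at least of order $k^{-29/30}$ on some problem, at every iteration. It therefore needs at least of order $\varepsilon^{-30/29}$ iterations to reach residual $\varepsilon$. Theorem 4.1 gives the corresponding bound for the CQ algorithm and for gradient descent. Theorem 3.2 shows that form (I) is different: for $A=B=I$, its semi-alternating version contains a hidden extrapolation, and with suitable parameters it attains the order (4).

The proof builds on three earlier ideas. The first is the resisting oracle of Nemirovsky and Yudin [18]. The second is a chain in which a long step activates the next link, as in [14, 15]. The third is averaging the logarithm of a contraction factor over the spectrum, as in [19]. Here the chains consist of constraints, and they are extended while the algorithm runs. An order property of the projection reduces each chain to a scalar inequality, in which the factor $|1-\lambda t|$ of a linear problem is replaced by almost $\max\{1-\lambda t,\lambda t/2\}$. This factor has no zero, and that turns out to change the exponent.

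Section 2 contains two lemmas, and Section 3 proves the results on the SEP. Section 4 treats split feasibility and gradient descent. Section 5 lists what remains open.

## 2 Preliminaries

Inequalities between vectors are componentwise. We regard $\mathbb R^p$ as a subspace of $\ell^2$, and an entry with index $0$ is zero. We repeatedly use the following fact about closed convex sets:

$$C'\subseteq C\ \text{ and }\ P_C(x)\in C'\quad\Longrightarrow\quad P_{C'}(x)=P_C(x). \tag{5}$$

The first lemma is classical (see [20]).

**Lemma 2.1.** *Let $M$ be a symmetric positive definite $p\times p$ matrix with nonpositive off-diagonal entries. For each $q\in\mathbb R^p$, the set $\{m\ge0:Mm\ge q\}$ has a least element $m=\Lambda(q)$, and $(Mm)_i=q_i$ whenever $m_i>0$. The map $\Lambda$ is order preserving and positively homogeneous.*

*Proof.* Let $m$ minimize $\frac12\langle Mm,m\rangle-\langle q,m\rangle$ over $m\ge0$. Then $Mm\ge q$, with equality in the rows where $m_i>0$. Let $m'\ge0$ satisfy $Mm'\ge q$, and put $e=(m-m')_+$. On the support of $e$ we have $(M(m-m'))_i\le0$. Since $e$ and $(m'-m)_+$ have disjoint supports,

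$$0\ge\langle e,M(m-m')\rangle=\langle e,Me\rangle-\langle e,M(m'-m)_+\rangle\ge\langle e,Me\rangle .$$

Hence $e=0$, that is, $m\le m'$. The last two properties follow from the description of $\Lambda(q)$ as a least element. □

The second lemma determines the exponent.

**Lemma 2.2.** *There are constants $\kappa\in[\frac13,\frac12)$ and $c_0>0$, and positive sequences $(\lambda_j)_{j\ge1}$ and $(\pi_j)_{j\ge1}$ with*

$$\lambda_j\le\lambda_0:=\tfrac13\big(\tfrac12-\kappa\big),\qquad \sum_j\pi_j=1,$$

*such that the function $\varphi(x)=\max\{1-x,\kappa x\}$ satisfies*

$$\sum_j\pi_j\lambda_j\prod_{l=0}^{k-1}\varphi(\lambda_jt_l)^2\ \ge\ c_0(k+1)^{-29/15} \tag{6}$$

*for all $k\ge0$ and all $t_0,\dots,t_{k-1}\ge0$.*

*Proof. Step 1: a positive integral.* For $\alpha\in(0,1)$ put $g(x)=x^{-1-\alpha}\log\varphi(x)$, which is integrable on $(0,\infty)$. The two branches of $\varphi$ meet at $x_0=1/(1+\kappa)$. Integration by parts gives

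$$\int_0^\infty g=\frac1\alpha\left(\frac{x_0^{-\alpha}}{\alpha}-\int_0^{x_0}\frac{x^{-\alpha}}{1-x}\,dx\right)=\frac{x_0^{-\alpha}}{\alpha}\left(\frac1\alpha-\sum_{i\ge1}\frac{x_0^i}{i-\alpha}\right). \tag{7}$$

For $\kappa=1/2$ and $\alpha=15/29$, positivity of (7) is equivalent to

$$\sum_{i\ge1}\frac{(2/3)^i}{29i-15}<\frac1{15}.$$

The first six terms are less than $0.04762$, $0.01034$, $0.00412$, $0.00196$, $0.00102$ and $0.00056$. The remaining terms sum to at most $3(2/3)^7/188<0.00094$. The total is less than $0.06656<1/15$. By continuity we can fix $\kappa\in[\frac13,\frac12)$ and $\alpha\in(\frac{15}{29},1)$ with $\int_0^\infty g>0$.

*Step 2: the effect of one stepsize.* The function $g$ is negative on $(0,1/\kappa)$ and positive on $(1/\kappa,\infty)$. Choose $X>1/\kappa$ with $\int_0^Xg\ge0$. Then $\int_{x_1}^{x_2}g\ge0$ whenever $0\le x_1\le x_2$ and $x_2\ge X$. Put $c_1=(X/\lambda_0)^\alpha\int_0^\infty|g|$. Treating the cases $t\lambda_0\ge X$ and $t\lambda_0<X$ separately, we obtain

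$$\int_\delta^{\lambda_0}\log\varphi(\lambda t)\,\lambda^{-1-\alpha}d\lambda=t^\alpha\int_{t\delta}^{t\lambda_0}g\ \ge\ -c_1 \tag{8}$$

for all $t\ge0$ and $0<\delta<\lambda_0$.

*Step 3: averaging.* For $n\ge1$ let $\delta_n=(\lambda_0^{-\alpha}+\alpha n)^{-1/\alpha}$. Then $\omega_n=n^{-1}\lambda^{-1-\alpha}d\lambda$ is a probability measure on $[\delta_n,\lambda_0]$. Write $\Phi(\lambda)=\prod_{l<k}\varphi(\lambda t_l)$. For $k\le n$, Jensen's inequality and (8) give

$$\int\Phi^2\,d\omega_n\ge e^{-2c_1}.$$

Divide $[\delta_n,\lambda_0]$ into finitely many intervals $I$ whose endpoints have ratio at most $e^{1/n}$, and choose $\lambda_I\in I$. The function $u\mapsto\log\varphi(e^u)$ has Lipschitz constant $1/\kappa\le3$. Hence $\Phi(\lambda_I)\ge e^{-3}\Phi(\lambda)$ for $\lambda\in I$, and

$$\sum_I\omega_n(I)\,\lambda_I\,\Phi(\lambda_I)^2\ge e^{-6-2c_1}\delta_n\qquad(k\le n). \tag{9}$$

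Let $(\lambda_j,\pi_j)$ enumerate the pairs $\big(\lambda_I,\frac{\omega_n(I)}{(i+1)(i+2)}\big)$ for all $n=2^i$, $i\ge0$. The weights sum to one. Given $k$, apply (9) with $k+1\le n=2^i<2(k+1)$. Since $\delta_n$ has order $n^{-1/\alpha}$ and $1/\alpha<29/15$, the factor $(i+1)(i+2)$ is absorbed, and (6) follows. □

The objects of Lemma 2.2 are fixed from now on. Note that $\lambda_0\le1/18$.

## 3 Main results

### 3.1 Algorithms with a projected correction

**Algorithm 3.1.** Fix $\sigma>0$ and $z^0\in S$. For $k=0,1,\dots$, choose $\beta_k\in[0,\sigma]$ and $t_k\ge0$, and compute

$$z^{k+1}=P_S\big(z^k-t_kK^*Kw^k(\beta_k)\big),$$

where $w^k(\beta)$ is either version of (3).

**Definition 3.1.** A *stepsize rule* is any deterministic map that produces $(\beta_k,t_k)$ from $A$, $B$, the iterates $z^0,\dots,z^k$, and all the predictions $w^l(\beta)$ with $l\le k$ and $\beta\in[0,\sigma]$.

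**Remark 3.1.** A rule has unlimited memory and computing power, and it knows the operators completely. It may be tuned to a prescribed number of iterations and to a known bound on $\operatorname{dist}(z^0,\Gamma)$. Since $w^k(0)=z^k$, the definition includes:

(i) iteration (2) with any predetermined nonnegative stepsizes, with those of [3], or with Barzilai–Borwein stepsizes;

(ii) the extragradient method of [5];

(iii) both versions of Algorithm 1.1(II), even if $\gamma$ is replaced by numbers $\gamma_k\ge0$ computed from the history.

We first study one building block, called a *chain*. Fix $\lambda\in(0,\lambda_0]$ and define $D:\ell^2\to\ell^2$ by

$$(D\xi)_i=\sqrt{\lambda/2}\,(\xi_i-\xi_{i+1}),\qquad i\ge1.$$

The matrix $DD^*$ is tridiagonal, with $\lambda$ on the diagonal and $-\lambda/2$ beside it. Let $T_p$ be its leading $p\times p$ block, so that $\|T_p\|\le2\lambda$. Let $\Lambda_p$ be the map of Lemma 2.1 for $M=I+T_p$.

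Given thresholds $b_1,\dots,b_p\ge0$, put

$$C_p=\{(\xi,\eta)\in\ell^2\times\ell^2:\ \eta_i\ge(D\xi)_i-b_i\ \text{ for } i\le p\}.$$

The optimality conditions for the projection and Lemma 2.1 give

$$P_{C_p}(\xi,\eta)=(\xi-D^*m,\ \eta+m),\qquad m=\Lambda_p\big(((D\xi)_i-b_i-\eta_i)_{i\le p}\big). \tag{10}$$

If $m_i>0$, the $i$th constraint holds with equality at the projection.

A *state* of the chain consists of thresholds $b_1,\dots,b_p$, a current point $x=(\xi,\eta)\in C_p$, and a set $E\subseteq C_p$ containing $0$ and $x$. The set $E$ will record the points shown to the rule. For a state, define

$$s=((D\xi)_i-b_i)_{i\le p},\qquad \hat m=\Lambda_p(s),\qquad a=s_p+\tfrac\lambda4\hat m_{p-1},\qquad \tau=(D\xi)_{p+1}+\tfrac\lambda2\hat m_p .$$

The number $a$ will bound the residual from below, and $\tau$ is the candidate for the next threshold. The state is *admissible* if:

(a) $a>0$ and $\eta_p\le\max\{s_p,0\}$;

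(b) every $(\xi',\eta')\in E$ satisfies $\xi'_i=0$ for $i>p+1$, $\eta'_i=0$ for $i>p$, and $(D\xi')_{p+1}\le\tau$.

In an admissible state, $\eta\in\mathbb R^p$ and $\eta\ge s$. Moreover,

$$(1+\lambda)\hat m_p\ge s_p+\tfrac\lambda2\hat m_{p-1}\ge a>0. \tag{11}$$

**Lemma 3.1.** *Consider an admissible state and $\beta\in[0,\frac12]$. Let $r$ be the second component of $u=P_{C_p}(\xi,(1-\beta)\eta)$. Then $u$ satisfies the conditions in* (b)*, and*

$$r\ge(1-\beta)\eta,\qquad s_p-\lambda a\le r_p\le a,\qquad \|r\|\ge a/2. \tag{12}$$

*Proof.* By (10), $r=(1-\beta)\eta+\tilde m$ with $\tilde m=\Lambda_p(s-(1-\beta)\eta)$. This gives the first inequality. Since $s-(1-\beta)\eta\le\beta s$, we have

$$0\le\tilde m\le\beta\hat m\le\hat m/2.$$

The point $u$ has the support required in (b), and

$$(D(\xi-D^*\tilde m))_{p+1}=(D\xi)_{p+1}+\tfrac\lambda2\tilde m_p\le\tau .$$

Because $u\in C_p$, we have $r\ge s-T_p\tilde m$. In particular,

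$$r_p\ge s_p-\lambda\tilde m_p+\tfrac\lambda2\tilde m_{p-1}, \tag{13}$$

with equality if $\tilde m_p>0$. In that case $r_p\le s_p+\frac\lambda4\hat m_{p-1}=a$. If $\tilde m_p=0$, then $r_p=(1-\beta)\eta_p\le\max\{s_p,0\}\le a$ by (a).

If $\tilde m_p>0$, Lemma 2.1 gives $(1+\lambda)\tilde m_p\le\beta s_p+\frac\lambda2\tilde m_{p-1}$. Thus $\tilde m_p\le a+\frac\lambda2\tilde m_{p-1}$ in all cases. Substituting this in (13) yields $r_p\ge s_p-\lambda a$.

Finally, $\langle s,\hat m\rangle=\langle(I+T_p)\hat m,\hat m\rangle\ge\|\hat m\|^2$. Therefore

$$\langle r,\hat m\rangle\ge\langle s,\hat m\rangle-\langle T_p\tilde m,\hat m\rangle\ge(1-\lambda)\|\hat m\|^2.$$

Together with (11), this gives $\|r\|\ge\frac{1-\lambda}{1+\lambda}a\ge a/2$. □

The next lemma describes the response to a correction step. The set is left unchanged after a short step, and one constraint is added after a long step.

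**Lemma 3.2.** *In the setting of Lemma 3.1, let $t\ge0$. If $\lambda t\le1/(1+\kappa)$, put $p^+=p$. Otherwise put $p^+=p+1$ and $b_{p+1}=\tau$. Let*

$$x^+=(\xi^+,\eta^+)=P_{C_{p^+}}(\xi,\eta-tr).$$

*Then $E\subseteq C_{p^+}$. The state with current point $x^+$ and set $E\cup\{x^+\}$ is admissible, and*

$$a^+\ge\varphi(\lambda t)\,a. \tag{14}$$

*Proof.* A superscript $+$ refers to the new state. Condition (b) gives $\tau\ge0$ and $E\subseteq C_{p^+}$. Put

$$q=s-\eta+tr,\qquad m=\Lambda_p(q).$$

If $(1-\beta)t\ge1$, then $r\ge(1-\beta)\eta$ and $\eta\ge s$ imply

$$q\ge s+\big((1-\beta)t-1\big)\eta\ge(1-\beta)t\,s.$$

Hence

$$(1-\beta)t\ge1\quad\Longrightarrow\quad m\ge\tfrac t2\,\hat m. \tag{15}$$

*Case 1: $\lambda t\le1/(1+\kappa)$.* By (10), $s^+=s-T_pm$ and $\eta^+=\eta-tr+m$. We have

$$(I+T_p)(m+\hat m^+)\ge(I+T_p)m+s^+=s+m\ge s.$$

Since $\hat m$ is the least nonnegative solution of this inequality,

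$$m+\hat m^+\ge\hat m. \tag{16}$$

Consequently $\tau^+=(D\xi)_{p+1}+\frac\lambda2(m_p+\hat m_p^+)\ge\tau$, so the points of $E$ still satisfy (b). The point $x^+$ satisfies (b) by (10) and the definition of $\tau^+$.

From $\eta_p\ge s_p$ and $r_p\le a$ we get $q_p\le ta$. Lemma 2.1 then gives $m_p\le ta+\frac\lambda2m_{p-1}$. It follows that

$$s_p^+=s_p-\lambda m_p+\tfrac\lambda2m_{p-1}\ge s_p-\lambda ta+\tfrac\lambda4m_{p-1}.$$

Adding $\frac\lambda4\hat m^+_{p-1}$ and using (16), we obtain

$$a^+\ge(1-\lambda t)a=\varphi(\lambda t)a>0.$$

It remains to check the second part of (a). If $m_p>0$, then $\eta_p^+=s_p^+$. If $m_p=0$, then $s_p^+\ge s_p$, and $(1-\beta)t<1$ by (11) and (15). Hence

$$\eta_p^+=\eta_p-tr_p\le\big(1-(1-\beta)t\big)\eta_p\le\max\{s_p,0\}\le\max\{s_p^+,0\}.$$

*Case 2: $\lambda t>1/(1+\kappa)$.* Now $t>2/(3\lambda)\ge12$, so (15) applies. We first show that

$$q_p\ge t(s_p-\lambda a). \tag{17}$$

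If $s_p\ge0$, then $\eta_p=s_p$ by (a), so $q_p=tr_p$ and (17) follows from (12). If $s_p<0$, then $\eta_p\le0$, and hence $r_p\ge(1-\beta)\eta_p\ge\eta_p$. Therefore $q_p\ge s_p+(t-1)r_p$, and (17) again follows from (12).

Combining (15) and (17), we find

$$(1+\lambda)m_p\ge q_p+\tfrac\lambda2m_{p-1}\ge t\big(s_p-\lambda a+\tfrac\lambda4\hat m_{p-1}\big)=(1-\lambda)ta. \tag{18}$$

Since $\eta_{p+1}=r_{p+1}=0$, the multiplier of the projection onto $C_{p+1}$ is $m'=\Lambda_{p+1}(q,q_{p+1})$, where

$$q_{p+1}=(D\xi)_{p+1}-\tau=-\tfrac\lambda2\hat m_p.$$

The first $p$ entries of $m'$ form a nonnegative solution of $(I+T_p)m''\ge q$. Thus $m'_p\ge m_p$. The last row of the system for $m'$ and (15) give

$$(1+\lambda)m'_{p+1}\ge\tfrac\lambda2(m_p-\hat m_p)\ge\tfrac\lambda2\big(1-\tfrac2t\big)m_p.$$

Using (18), $2/t\le3\lambda$ and $(1-\lambda)/(1+\lambda)^2\ge1-3\lambda$, we obtain

$$m'_{p+1}\ge\tfrac12(1-3\lambda)^2\lambda ta\ge\big(\tfrac12-3\lambda\big)\lambda ta\ge\kappa\lambda ta=\varphi(\lambda t)a>0.$$

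The new constraint is therefore active, and $s^+_{p+1}=\eta^+_{p+1}=m'_{p+1}$. Since $a^+\ge s^+_{p+1}$, this proves (a) and (14).

Every $(\xi',\eta')\in E$ has $(D\xi')_{p+2}=0$, while $\tau^+\ge(D\xi^+)_{p+2}=\frac\lambda2m'_{p+1}>0$. The point $x^+$ has the required support by (10). Hence (b) holds too. □

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $\sigma,L,R>0$, and fix any stepsize rule for either version of Algorithm 3.1. Then there are a consistent SEP in separable Hilbert spaces with $\|K\|=L$, and a point $z^0\in S$ with $\operatorname{dist}(z^0,\Gamma)\le R$, such that*

$$\|Kw^k(\beta)\|\ \ge\ \frac{c\,\min\{L,\sigma^{-1/2}\}\,R}{(k+1)^{29/30}}\qquad\text{for all } k\ge0 \text{ and } \beta\in[0,\sigma]. \tag{19}$$

*In particular, this bound holds for $\|Kz^k\|$. Only the set $C$ depends on the rule.*

*Proof. Step 1: the operators.* Let $H$ be the Hilbert sum of countably many copies of $\ell^2$. Put $H_1=H\times H$ and $H_2=H_3=H$. With $\mu^2=\frac12\min\{L^2,1/\sigma\}$, define

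$$A(\xi,\eta)=\mu\eta,\qquad B=\sqrt{L^2-\mu^2}\,I,\qquad Q=\{0\}.$$

Then $KK^*=L^2I$, so $\|K\|=L$.

The $j$th copy of $\ell^2\times\ell^2$ in $H_1$ carries a chain with parameter $\lambda_j$. At each stage of the construction, the current set $C$ consists of the points of $H_1$ that satisfy the current constraints of all chains. Each chain's set contains $0$, so $P_C$ acts on the chains separately.

Since $Q=\{0\}$, the two versions of (3) coincide. On a chain with current point $(\xi,\eta)$, the prediction projects $(\xi,(1-\mu^2\beta)\eta)$, and the correction projects $(\xi,\eta-\mu^2t_kr)$. As $\mu^2\sigma\le\frac12$, Lemmas 3.1 and 3.2 apply with stepsizes $\mu^2\beta$ and $\mu^2t_k$.

*Step 2: the initial point.* Start chain $j$ with $p=1$, $b_1=0$ and

$$\xi=R\sqrt{\pi_j/2}\;e_1,\qquad \eta=\tfrac R2\sqrt{\pi_j\lambda_j}\;e_1,\qquad E=\{0,(\xi,\eta)\}.$$

This state is admissible, with $a=s_1=\eta_1=\frac R2\sqrt{\pi_j\lambda_j}$. Also $\|\xi\|^2+\|\eta\|^2\le\pi_jR^2$. These points form $x^0$, and $z^0=(x^0,0)$ has norm at most $R$.

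*Step 3: construction of the set.* Suppose that $z^0,\dots,z^k$ are the iterates of the rule for the current set, that all chains are admissible, and that the sets $E$ contain the components of these iterates and of all earlier predictions.

Compute $w^k(\beta)$ for all $\beta\in[0,\sigma]$ with the current set, and add their components to the sets $E$. The states remain admissible by Lemma 3.1. The rule now selects $(\beta_k,t_k)$. Apply Lemma 3.2 to every chain. This defines the next set and the point $z^{k+1}$.

The new set is contained in the old one, and it contains every iterate and prediction produced so far. By (5), none of these projections changes. The rule is deterministic, so it makes the same choices on the new set. This completes the induction.

Let $C$ be the intersection of the decreasing sequence of sets obtained in this way. It is closed and convex, and it contains $0$ and the $H_1$-components of all iterates and predictions. By (5) again, the constructed sequence is the run of the rule on the fixed problem $(A,B,C,Q)$. Moreover $(0,0)\in\Gamma$, so $\operatorname{dist}(z^0,\Gamma)\le R$.

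*Step 4: the residual.* Let $a_{j,k}$ be the number $a$ of chain $j$ at iteration $k$. By (12), (14) and (6),

$$\|Kw^k(\beta)\|^2\ge\frac{\mu^2}4\sum_ja_{j,k}^2\ge\frac{\mu^2R^2}{16}\sum_j\pi_j\lambda_j\prod_{l<k}\varphi(\lambda_j\mu^2t_l)^2\ge\frac{c_0\mu^2R^2}{16\,(k+1)^{29/15}}.$$

This is (19) with $c=\sqrt{c_0/32}$. □

**Remark 3.2.** Infinite dimension is needed only to treat all $k$ at once. For $k\le n$, the proof of (6) uses finitely many chains, and each chain receives at most $n+1$ constraints. The same construction then gives (19) for $k\le n$ in Euclidean spaces, with a polyhedron $C$.

The obstruction also occurs in the problem of intersecting two sets.

**Corollary 3.1.** *Let $0<\sigma\le\frac14$ and $R>0$. For every stepsize rule for the simultaneous version of Algorithm 3.1, there are a consistent SEP with $A=B=I$, and $z^0\in S$ with $\operatorname{dist}(z^0,\Gamma)\le R$, such that*

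$$\|Kw^k(\beta)\|\ge cR(k+1)^{-29/30}\qquad\text{for all } k\ge0 \text{ and } \beta\in[0,\sigma].$$

*Proof.* Let $J(\xi,\eta)=(\xi,-\eta)$ on $H\times H$. Repeat the construction with $R/\sqrt2$ in place of $R$, taking $Q=J(C)$ at every stage and $y^0=Jx^0$. Since $P_Q=JP_CJ$, induction gives $y^k=Jx^k$, and $v=Ju$ in (3).

On each chain, the prediction projects $(\xi,(1-2\beta)\eta)$ and the correction projects $(\xi,\eta-2t_kr)$. The component of $u-v$ on the chain is $(0,2r)$. Steps 3 and 4 now give $\|Kw^k(\beta)\|^2\ge\frac18c_0R^2(k+1)^{-29/15}$. □

### 3.2 A semi-alternating algorithm without the second projection

Dong and Jiang [6, Remark 3.5] suggest that form (II) contracts better than form (I). When the parameters are free, however, the semi-alternating form (I) can overcome the bound of Corollary 3.1. We keep its update formulas and replace the Armijo search and the factor $\gamma\rho_k$ by explicit numbers.

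**Algorithm 3.2.** Let $A=B=I$ and $z^0\in S$. Put $h_k=(k+4)/2$ and $\beta_k=1-1/h_k$. Compute the semi-alternating prediction $w^k=(u^k,v^k)$ and the vector $d^k$ as in Algorithm 1.1, and set

$$z^{k+1}=z^k-h_kd^k.$$

**Theorem 3.2.** *For all closed convex sets $C$ and $Q$ with $C\cap Q\ne\emptyset$, Algorithm 3.2 satisfies*

$$\|u^k-v^k\|\le\frac{2\sqrt3\,\operatorname{dist}(z^0,\Gamma)}{k+2}\qquad(k\ge0).$$

*Proof.* Fix $z^*=(x^*,x^*)\in\Gamma$. Put $\Delta_k=\|z^k-z^*\|^2$ and $r^k=u^k-v^k$, with $(u^{-1},v^{-1})=z^0$. We omit the index $k$ where possible, and write $d=(d_1,d_2)$ and $Y=y-v$. The definition of $d$ gives

$$hd_1=x-u+(h-1)Y,\qquad hd_2=Y. \tag{20}$$

In particular, $y^k=v^{k-1}\in Q$ for every $k$.

The vector $(d_1-\beta r,\ d_2+\beta r)=\hat z-w$ is normal to $S$ at $w$. Hence, for $\bar u\in C$ and $\bar v\in Q$,

$$\langle d_1,\bar u-u\rangle+\langle d_2,\bar v-v\rangle\le\beta\langle r,\bar u-\bar v-r\rangle. \tag{21}$$

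Taking $\bar u=\bar v=x^*$ gives $\langle d,z-z^*\rangle\ge\langle d,z-w\rangle+\beta\|r\|^2$. Expanding $\|z-hd-z^*\|^2$ and using (20) and $h\beta=h-1$, we get

$$\Delta_{k+1}\le\Delta_k-h^2\|d_1\|^2+2h(h-1)\langle d_1,Y\rangle-2(h-1)\|r\|^2. \tag{22}$$

Next take $(\bar u,\bar v)=(u^{k-1},v^{k-1})$ in (21), and put $e=r^{k-1}-r$. Then $\bar u-u=e+Y$ and $\bar v-v=Y$. Since $\langle d_2,Y\rangle\ge0$,

$$\langle d_1,Y\rangle\le\langle\beta r-d_1,e\rangle.$$

Insert this in (22) and use $2\langle r,e\rangle=\|r^{k-1}\|^2-\|r\|^2-\|e\|^2$. The result is

$$\Delta_{k+1}+(h_k^2-1)\|r^k\|^2\le\Delta_k+(h_k-1)^2\|r^{k-1}\|^2-\|hd_1+(h-1)e\|^2.$$

We have $(h_{k+1}-1)^2\le h_k^2-1$, $h_0=2$ and $\|r^{-1}\|^2\le2\Delta_0$. Induction therefore gives $(h_k^2-1)\|r^k\|^2\le3\Delta_0$. Since $h_k^2-1\ge(k+2)^2/4$, the theorem follows. □

**Remark 3.3.** By (20), $x^{k+1}=u^k+(h_k-1)(v^k-v^{k-1})$. Thus the unprojected variable $x^k$ stores an extrapolation, and the proof is an energy estimate of the kind used for FISTA [7]. The rate itself is not new. The theorem shows that the update formulas of [6] can produce it with no added inertial term.

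## 4 Applications

The split feasibility problem [21] asks for $x\in C$ with $Ax\in Q$. Byrne's CQ algorithm [22] is

$$x^{k+1}=P_C\big(x^k-t_kA^*(Ax^k-P_Q(Ax^k))\big). \tag{23}$$

When $C$ is the whole space, (23) is gradient descent on the convex function $f(x)=\frac12\operatorname{dist}(Ax,Q)^2$. The gradient of $f$ is $\|A\|^2$-Lipschitz. Moving the thresholds of the chains into $Q$ gives a lower bound in this case too.

**Theorem 4.1.** *Let $t_k\ge0$ in* (23) *be any deterministic function of $A$ and the vectors $x^l$ and $P_Q(Ax^l)$, $l\le k$. Then there is a problem with $C=H_1$, $\|A\|\le1$, $0\in Q$ and $\|x^0\|=1$ such that*

$$f(x^k)\ge\tfrac{c_0}4(k+1)^{-29/15}\qquad\text{for all } k\ge0.$$

*Proof.* Take $H_1=H$ as in Theorem 3.1. Let $A$ be the direct sum of the operators $D$ with parameters $\lambda_j$, so that $\|A\|^2\le2\lambda_0\le1$. On each summand, $Q$ is given by the inequalities $q_i\le b_i$ for $i\le p$. Start summand $j$ with $p=1$, $b_1=0$ and $\xi=\sqrt{\pi_j}\,e_1$. With $s$ defined as before, $s_1^2=\pi_j\lambda_j/2$.

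A step is $\xi^+=\xi-tD^*s_+$. As long as $s_p>0$, it gives

$$s_p^+\ge(1-\lambda t)s_p,\qquad (D\xi^+)_{p+1}=(D\xi)_{p+1}+\tfrac{\lambda t}2s_p,$$

and the entries of $D\xi$ with index greater than $p+1$ remain zero. Thus $(D\xi)_{p+1}$ is nonnegative and is at least as large as at every earlier iterate.

After the rule has chosen $t$, leave the summand unchanged if $\lambda t\le1/(1+\kappa)$. Otherwise add the threshold $b_{p+1}=(D\xi)_{p+1}$. This changes none of the projections computed so far, and it gives $s^+_{p+1}=\lambda ts_p/2$. In both cases the last entry of $s$ is multiplied by at least $\varphi(\lambda t)>0$.

Let $Q$ be defined by all thresholds ever added. As in Theorem 3.1, the constructed sequence is the run of the rule on this set. By (6),

$$f(x^k)\ge\frac14\sum_j\pi_j\lambda_j\prod_{l<k}\varphi(\lambda_jt_l)^2\ge\frac{c_0}4(k+1)^{-29/15}.\qquad\square$$

The information allowed in Theorem 4.1 determines $f(x^l)$ and $\nabla f(x^l)$. We therefore obtain the following.

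**Corollary 4.1.** *Consider gradient descent whose stepsizes are nonnegative and are computed deterministically from the iterates so far and the function values and gradients at those iterates. There is a convex function $f$ on $\ell^2$ with $1$-Lipschitz gradient and $\min f=f(0)=0$, and a starting point of norm one, such that $f(x^k)\ge\frac{c_0}4(k+1)^{-29/15}$ for all $k$. In particular, no such method attains Nesterov's rate $O(k^{-2})$, even if it knows the optimal value.*

## 5 Conclusion

For projected gradient and extragradient iterations on the SEP, no deterministic stepsize rule with bounded trial steps matches the worst-case order of FISTA. To reach that order, form (II) of the algorithms in [6] needs a further ingredient, such as the inertia proposed there. For $A=B=I$, the semi-alternating form (I) supplies this ingredient by itself once its parameters are changed.

We do not claim that the exponent $29/30$ is sharp. The lower bounds do not cover randomized rules, line searches that try and then reject arbitrarily long steps, or averages of the iterates. The best rate of form (I) for general $A$ and $B$ also remains open.

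## References

References 14–16 are cited from memory; no statement from them is used in the proofs.

1. Moudafi, A: Alternating CQ-algorithm for convex feasibility and split fixed-point problems. J. Nonlinear Convex Anal. **15**, 809–818 (2014)
2. Byrne, C, Moudafi, A: Extensions of the CQ algorithm for the split feasibility and split equality problems. Working paper, UAG (2013)
3. Dong, QL, He, SN, Zhao, J: Solving the split equality problem without prior knowledge of operator norms. Optimization **64**, 1887–1906 (2015)
4. López, G, Martín-Márquez, V, Wang, F, Xu, HK: Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Probl. **28**, 085004 (2012)
5. Dong, QL, He, SN: Self-adaptive projection algorithms for solving the split equality problems. Fixed Point Theory **18**, 191–202 (2017)
6. Dong, QL, Jiang, D: Simultaneous and semi-alternating projection algorithms for solving split equality problems. J. Inequal. Appl. (2018)
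7. Beck, A, Teboulle, M: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183–202 (2009)
8. Nemirovsky, AS: Information-based complexity of linear operator equations. J. Complex. **8**, 153–175 (1992)
9. Young, D: On Richardson's method for solving linear systems with positive definite matrices. J. Math. Phys. **32**, 243–255 (1953)
10. Altschuler, JM, Parrilo, PA: Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization. Math. Program. (2025)
11. Bok, J, Altschuler, JM: Accelerating proximal gradient descent via silver stepsizes. In: Conference on Learning Theory (2025)
12. Adaptive gradient descent breaks the silver rate. arXiv:2612.38130
13. Canopy gradient descent achieves a $T^{-27/20}$ rate with randomized step lengths. arXiv:2612.48042
14. Ma, J, Chen, Y: A lower bound for stepsize-based acceleration of gradient descent. Preprint (2026)
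15. Jung, M, Cho, H, Yun, C: Stronger lower bounds for (non-)anytime acceleration of gradient descent. Preprint (2026)
16. Ye, Y, Liu, K: Silver rate is (almost) optimal for gradient descent. Preprint (2026)
17. He, C, Gao, W, Jiang, B, Udell, M, Zhang, S: New results on the Polyak stepsize: tight convergence analysis and universal function classes. arXiv:2512.06231
18. Nemirovsky, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
19. Altschuler, JM, Parrilo, PA: Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. Preprint (2024)
20. Cottle, RW, Veinott, AF: Polyhedral sets having a least element. Math. Program. **3**, 238–249 (1972)
21. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
22. Byrne, C: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441–453 (2002)
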